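# Comparing Lists of Linear and Integer Programs for Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Call two lists of programs $\min\{cx \mid Ax=b,\ x\ge 0\}$ *equivalent* if, for every right-hand side (r.h.s.) $b$, they have the same optimal values up to order. Let $N$ be the total number of programs.

We prove that: (1) Two lists of linear programs are equivalent as soon as they agree on all non-negative combinations of at most $\lfloor\log_2N\rfloor$ columns, whatever the number of rows. The bound is best possible, and it holds for every linear relation among the indicator functions of $N$ finitely generated cones; (2) For rational data of size $\ell$, equivalence of lists of linear programs is decidable in time $\ell^{\log_2N+O(1)}$. So is any linear relation among $N$ closed polyhedra, all given by inequalities or all given by generators; (3) Inequivalence of lists of linear programs is complete for polynomial time with $O(\log^2\ell)$ nondeterministic bits. Under the Strong Exponential Time Hypothesis, the exponent in (2) is optimal up to an additive constant; (4) For integer programs, equivalence is $\Pi_2^p$-complete, already with two programs in each list.

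**Key Words**

1. Parametric programming
2. Algebra of polyhedra
3. Carathéodory-type theorems
4. Computational complexity

---

This paper concerns families of linear programs with a common r.h.s. $b$:

$$z_i(b)=\inf\{c^ix \mid A_ix=b,\ x\ge 0\},\qquad i=1,\dots,N.$$

The matrices have the same number of rows and are otherwise arbitrary. The values $\pm\infty$ are allowed, and no nondegeneracy is assumed. Section 6 treats the case in which $x$ must be integer.

Blair and Jeroslow [4] asked when the words "for every r.h.s." make a question harder. They found that they do not when one program is compared with another, because only the columns of the two matrices need be tried as r.h.s. [4, Lemma 3.1]. Equality of two value functions is therefore polynomial for linear programs, and NP-complete for integer programs [4, Theorems 3.3 and 3.5].

We study the corresponding assertion for $N=2q$ programs:

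(1.1) "For every r.h.s. $b$, the list $z_1(b),\dots,z_q(b)$ is a rearrangement of the list $z_{q+1}(b),\dots,z_{2q}(b)$."

This is the case $p_i=\pm1$ of an assertion with real weights $p_i$:

(1.2) "For every r.h.s. $b$ and every real $t$, $\ \sum\{p_i \mid z_i(b)\le t\}=0$."

In the form (1.2) one can ask whether two random programs, each with finitely many scenarios $(A,c)$, have the same distribution of optimal value for every r.h.s. Geometrically, (1.2) is a linear relation among indicator functions of polyhedral cones. Deciding such relations is the word problem for the algebra of polyhedra [2], the setting of inclusion-exclusion formulas and signed decompositions.

In [4], an equality is verified as two inequalities. This cannot be done efficiently here unless P = NP, since the one-sided form of (1.1) is intractable for $q=2$ (Proposition 4.3). Comparing mean values is also intractable: by duality, deciding whether $z_1+z_2=z_3$ includes the Minkowski sum problem shown to be hard by Tiwary [19].

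Nevertheless, the column test of [4] extends to all $N$. Our main result (Theorems 3.1 and 3.4) is that combinations of $\lfloor\log_2N\rfloor$ columns suffice. Section 4 turns this into an algorithm, and Section 5 gives matching hardness results. Under the Exponential Time Hypothesis, the problem is neither polynomial nor NP-hard. For integer programs no bounded number of columns suffices, even when $q=2$, and the problem rises to the second level of the polynomial hierarchy.

The closest earlier results known to us are the following. For linearly independent generators, the logarithmic bound in Theorem 3.1 is the theorem of Frankl and Pach [7] that a nontrivial null $t$-design has at least $2^{t+1}$ blocks. The difficulty here comes from the dependencies among the columns. Bemporad, Fukuda and Torrisi [3] test convexity of a union of two polytopes on segments between vertices. Bárány and Fukuda [1] extend this to $N$ polytopes, using simplices with up to $N$ vertices. Linear relations among subcubes of the Boolean cube can be checked in polynomial time [6], by a method that uses the product structure of the cube.

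Our proof uses two older ideas. One is branching on a frequently occurring element, as in Fredman and Khachiyan [8]. The other is to study a piecewise constant function through its jumps along flags, as in [21] and [14]. We use one-sided jumps, since our relations must also hold on sets of lower dimension.

## 2. Background

We write $[X]$ for the indicator function of a set $X$. The cone generated by a finite set $Z$ is $\operatorname{cone}(Z)$, with $\operatorname{cone}(\emptyset)=\{0\}$. The *polar* of a finitely generated cone $C$ is $C^\circ=\{y \mid yx\le0 \text{ for all } x\in C\}$. By Farkas' lemma, $C^{\circ\circ}=C$.

The one geometric tool we need is the Euler characteristic.

**Theorem 2.1:** ([10]; see [2, Chapter I]) If $K_1,\dots,K_N$ are non-empty compact convex sets in $R^d$ and $\sum p_i[K_i]=0$, then $\sum p_i=0$.

**Corollary 2.2:** Let $K_1,\dots,K_N$ be closed convex sets, and let $X$ be any convex set. If $\sum p_i[K_i]$ vanishes on $X$, then $\sum\{p_i \mid K_i\cap X\ne\emptyset\}=0$.

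*Proof:* Choose a point in each non-empty $K_i\cap X$, and let $Q\subseteq X$ be the convex hull of these points. Apply Theorem 2.1 to the non-empty sets $K_i\cap Q$.

Q.E.D.

**Proposition 2.3:** ([15]) For finitely generated cones, $\sum p_i[C_i]=0$ if and only if $\sum p_i[C_i^\circ]=0$.

*Proof:* Assume the second relation. Evaluating at the origin gives $\sum p_i=0$. For any $x$, the cone $C_i^\circ$ meets $\{y\mid yx>0\}$ exactly when $x\notin C_i$. By Corollary 2.2, $\sum\{p_i\mid x\notin C_i\}=0$. Subtraction gives the first relation at $x$. The converse follows from $C_i^{\circ\circ}=C_i$.

Q.E.D.

For a linear program with columns $a^j$, costs $c_j$ and value function $z$,

$$\{(b,t)\mid z(b)\le t\}=\operatorname{cone}\big(\{(a^j,c_j)\}_j\cup\{(0,1)\}\big). \tag{2.1}$$

Thus (1.2) is a linear relation among the $N$ cones (2.1).

In statements about complexity, all data are rational and $\ell$ is the binary size of the input. We use the polynomial solvability of linear programs and the following standard bounds.

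**Theorem 2.4:** ([17, Theorem 10.2]) A cone generated by integer vectors of total size $\ell$ is defined by homogeneous integer inequalities, each of size polynomial in $\ell$. A non-empty polyhedron defined by a system of size $\ell$ equals $\operatorname{conv}(V)+\operatorname{cone}(Y)$, where $Y$ consists of integer vectors and each member of $V\cup Y$ has size polynomial in $\ell$.

The class $\mathrm{NP}[\log^2]$ consists of the languages accepted in nondeterministic polynomial time with $O(\log^2\ell)$ binary guesses [13], [16]. Each is decidable in time $\ell^{O(\log\ell)}$. Completeness always refers to polynomial-time many-one reductions.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $2^{o(\nu)}$. Its strong form (SETH) implies that, for every $\delta>0$, satisfiability of CNF formulas cannot be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the length [12]. These hypotheses are used only in Corollary 5.3.

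## 3. Logarithmically Many Columns Suffice

Let $G\subseteq R^d$ be finite, and let $C_i=\operatorname{cone}(G_i)$ with $G_i\subseteq G$, for $i=1,\dots,N$. Fix real weights $p_i$ and put $f=\sum p_i[C_i]$.

A *test* is a pair of sequences from $G$, either of which may be empty:

$$T=(u_1,\dots,u_s;\ w_1,\dots,w_r).$$

Its *order* is $s+r$. Let $U_j$ be the linear span of $u_1,\dots,u_j$, with $U_0=\{0\}$. Put $U=U_s$ and $W=\operatorname{conv}\{w_1,\dots,w_r\}$. A cone $C$ *passes* $T$ if

$$u_j\in C+U_{j-1}\quad\text{for } j=1,\dots,s, \tag{3.1}$$

$$W\cap(C+U)=\emptyset. \tag{3.2}$$

Let $I(T)$ be the set of $i$ for which $C_i$ passes $T$, and let $\psi(T)=\sum_{i\in I(T)}p_i$.

**Theorem 3.1:** Put $k=\lfloor\log_2N\rfloor$. The following are equivalent:

(i) $f$ vanishes on $R^d$;

(ii) $f$ vanishes on $\operatorname{cone}(Z)$ for every $Z\subseteq G$ with $|Z|\le k$;

(iii) $\psi(T)=0$ for every test $T$ of order at most $k$.

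We give two lemmas first.

**Lemma 3.2:** Let $Z$ be the set of vectors occurring in a test $T$. If $f$ vanishes on $\operatorname{cone}(Z)$, then $\psi(T)=0$.

*Proof:* Let $D$ be a closed convex cone, and let $x,u$ be vectors. For all sufficiently large $M$,

$$x+Mu\in D\iff u\in D \text{ and } x\in D+\operatorname{span}\{u\}. \tag{3.3}$$

Indeed, if $u\notin D$, then $u+x/M\notin D$ for large $M$. If $u\in D$, then membership of $x+Mu$ for one real $M$ implies membership for all larger $M$.

Let $f_j$ be the sum of $p_i[C_i+U_j]$ over those $i$ which satisfy the first $j$ conditions of (3.1). Thus $f_0=f$. The cones $C_i+U_j$ are finitely generated, hence closed. So (3.3) gives $f_j(x)=f_{j-1}(x+Mu_j)$ for large $M$. By induction, $f_s$ vanishes on $\operatorname{cone}(Z)$.

Since $f_s(0)=0$, the cones satisfying (3.1) have total weight zero. Corollary 2.2, applied to $f_s$ with $X=W$, shows that the cones satisfying (3.1) but not (3.2) also have total weight zero. The difference of these totals is $\psi(T)$.

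Q.E.D.

For the remaining implication we pass to the polar cones $P_i=\{y\mid yg\le 0 \text{ for } g\in G_i\}$. To a test $T$ we attach the convex set

$$X(T)=\{y\in U^\perp\mid yw_1>0,\dots,yw_r>0\}.$$

The polar of $C_i+U$ is $P_i\cap U^\perp$. By Farkas' lemma and strict separation,

$$g\in C_i+U\iff yg\le0 \text{ for all } y\in P_i\cap U^\perp, \tag{3.4}$$

$$W\cap(C_i+U)=\emptyset\iff P_i\cap X(T)\neq\emptyset. \tag{3.5}$$

(If $r=0$, both sides of (3.5) are true.) Let $F_T$ be the function $\sum_{i\in I(T)}p_i[P_i]$, with domain $X(T)$.

A generator $g\in G$ can extend $T$ in two ways. Let $T_g^+$ result from appending $g$ to the $w$'s, and $T_g^0$ from appending $g$ to the $u$'s. Put

$$J_g=\{i\in I(T)\mid g\in C_i+U\}.$$

From (3.4) and (3.5) we obtain:

(3.6) $I(T_g^+)\subseteq I(T)\setminus J_g$, and $F_{T_g^+}$ is the restriction of $F_T$ to $\{y\in X(T)\mid yg>0\}$.

(3.7) $I(T_g^0)\subseteq J_g$, and $F_{T_g^0}$ is the restriction of $\sum_{i\in J_g}p_i[P_i]$ to $\{y\in X(T)\mid yg=0\}$.

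In each case, the terms of the restricted sum that fail the extended test are exactly those whose $P_i$ misses the new domain.

The two extensions retain disjoint sets of cones, so one of them retains at most half. The next lemma shows that it is enough to examine one extension for each $g$, and that we may choose which.

**Lemma 3.3:** Let $T$ be a test. Suppose that, for every $g\in G$, at least one of $F_{T_g^+}$ and $F_{T_g^0}$ vanishes identically. If $\psi(T)=0$, then $F_T$ vanishes identically.

*Proof:* Write $F$, $X$, $I$ for $F_T$, $X(T)$, $I(T)$. Let $H$ be the set of $g\in G$ for which $F_{T_g^+}$ vanishes identically, and put

$$K=\{y\mid yg\le 0\text{ for all } g\in H\}.$$

By (3.6), $F$ vanishes on $X\setminus K$.

We claim that the restriction of $F$ to $K\cap X$ is constant near each point $y\in K\cap X$. We use induction on the number of elements of $G(y)=\{g\in G\mid yg=0\}$.

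Let $B$ be an open ball about $y$ in the space $U^\perp$, so small that $y'g$ has the sign of $yg$ for all $y'\in B$ and $g\in G\setminus G(y)$. Then $B\subseteq X$, and every $P_i$ that meets $B$ contains $y$. Take $y'\in K\cap B$. We show that $F(y')=F(y)$.

Suppose first that $y'g\le0$ for all $g\in G(y)$. Then $y$ and $y'$ are positive on the same members of $G$. They therefore lie in the same cones $P_i$, and $F(y')=F(y)$. This includes the case $G(y)=\emptyset$.

Otherwise, choose $g\in G(y)$ with $y'g>0$, and put $B^+=\{v\in B\mid vg>0\}$. Every $v\in B^+$ has $G(v)\subseteq G(y)\setminus\{g\}$. By induction, $F$ is locally constant on the convex set $K\cap B^+$, and hence constant there. Since $F$ vanishes outside $K$, we have $F=F(y')[K]$ on $B^+$. The set $K$ meets $B^+$ at $y'$, so Corollary 2.2 gives

$$F(y')=\sum\{p_i\mid i\in I,\ P_i\cap B^+\ne\emptyset\}. \tag{3.8}$$

For $i\in I$, the cone $P_i$ meets $B^+$ exactly when $y\in P_i$ and $i\notin J_g$. Necessity follows from the choice of $B$ and from (3.4). For sufficiency, (3.4) provides $v\in P_i\cap U^\perp$ with $vg>0$, and then $y+\varepsilon v\in P_i\cap B^+$ for small $\varepsilon>0$. Hence, by (3.8) and (3.7),

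$$F(y)-F(y')=\sum\{p_i\mid i\in J_g,\ y\in P_i\}=F_{T_g^0}(y).$$

Since $y'\in K$ and $y'g>0$, we have $g\notin H$. So $F_{T_g^0}$ vanishes by hypothesis, and the claim is proved.

If $K\cap X$ is empty, we are done. Otherwise, convexity of $K\cap X$ gives a constant $\gamma$ with $F=\gamma[K]$ on $X$. Every $P_i$ with $i\in I$ meets $X$, by (3.5). Corollary 2.2 now yields $\gamma=\sum_{i\in I}p_i=\psi(T)=0$.

Q.E.D.

*Proof of Theorem 3.1:* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3.2. Suppose that (i) fails.

Call a test $T$ of order $h$ *good* if $F_T$ is not identically zero and $|I(T)|\le N/2^h$. The empty test is good, by Proposition 2.3. A good test has $I(T)\neq\emptyset$, so its order is at most $k$. Let $T$ be a good test of largest order.

For each $g\in G$, the sets $I(T_g^+)$ and $I(T_g^0)$ are disjoint subsets of $I(T)$. One of them has at most $|I(T)|/2$ elements. The corresponding extension is not good, so its function vanishes identically. Since $F_T$ does not, Lemma 3.3 gives $\psi(T)\ne0$. Thus (iii) fails.

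Q.E.D.

**Theorem 3.4:** Assertion (1.2) is true if and only if it is true for those $b$ which are non-negative combinations of at most $\lfloor\log_2N\rfloor$ columns taken from $A_1,\dots,A_N$. In particular, $1+\lfloor\log_2q\rfloor$ columns suffice for (1.1). For no $q$ can this number be decreased.

*Proof:* For sufficiency, apply Theorem 3.1 to the cones (2.1).

For the last statement, let $k=1+\lfloor\log_2 q\rfloor$. For each $S\subseteq\{1,\dots,k\}$, form a program with zero objective whose columns are $0$ and the unit vectors $e_j\in R^k$, $j\in S$. Put it in the first list if $|S|$ is even, and in the second if $|S|$ is odd. Fill both lists to length $q$ with copies of the program for $S=\emptyset$.

A vector $b\ge0$ is feasible for exactly those $S$ which contain its support. The sum of $(-1)^{|S|}$ over these sets is zero unless the support has all $k$ elements. So the lists agree on combinations of fewer than $k$ columns, and differ at $b=(1,\dots,1)$.

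Q.E.D.

The affine form of Theorem 3.1 is a Carathéodory-type theorem in which the dimension does not appear.

**Corollary 3.5:** Let $Q_1,\dots,Q_N$ be polytopes. If $\sum p_i[Q_i]$ is not identically zero, then it is non-zero at a convex combination of at most $\lfloor\log_2(N+1)\rfloor$ points, each a vertex of some $Q_i$.

*Proof:* Let $C_i$ be generated by the vectors $(v,1)$, with $v$ a vertex of $Q_i$. Add the cone $\{0\}$ with weight $-\sum p_i$, so that the weighted sum vanishes at the origin. Theorem 3.1 gives a combination of the required number of generators at which the sum is non-zero. Scale its last coordinate to one.

Q.E.D.

## 4. Algorithms for Matrix and Non-matrix Presentations

Condition (iii) of Theorem 3.1 is a finite set of linear equations in the weights, and its coefficients can be computed by linear programming.

**Theorem 4.1:** Let $L_1$ be the language of all rational data $\langle A_i,c^i,p_i\rangle_{i=1}^N$ for which (1.2) is false. If the matrices have $n\geq1$ columns in all, membership in $L_1$ can be decided in time

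$$n^{\lfloor\log_2N\rfloor}\,\ell^{O(1)}$$

and polynomial space. The constant in the exponent is absolute. Moreover, $L_1\in\mathrm{NP}[\log^2]$.

*Proof:* Put $k=\lfloor\log_2N\rfloor$. The cones (2.1) have at most $n+1$ generators in all. The number of tests of order at most $k$ is at most

$$(k+1)^2(n+1)^k\le(k+1)^2Nn^k.$$

Whether a cone passes a given test is decided by at most $k+1$ linear feasibility problems formed from the input vectors. Thus $\psi(T)$ is computable in polynomial time. By Theorem 3.1, the input is in $L_1$ exactly when one of these numbers is non-zero. We may run through all the tests, or guess one using $O(\log^2\ell)$ bits.

Q.E.D.

In particular, (1.1) is polynomial for each fixed $q$. The case $q=1$ is [4, Theorem 3.3].

**Theorem 4.2:** Let $Q_1,\dots,Q_N$ be rational closed polyhedra in $R^d$, of any dimensions, with $d$ part of the input. Suppose that all are given by linear inequalities, or that all are given by points and rays. For rational weights, the assertion

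(4.1) "For every $x\in R^d$, $\ \sum\{p_i\mid x\in Q_i\}=0$"

can be decided in time $\ell^{\log_2N+O(1)}$, and its negation is in $\mathrm{NP}[\log^2]$.

*Proof:* If $Q_i=\operatorname{conv}(V_i)+\operatorname{cone}(Y_i)$, put

$$D_i=\operatorname{cone}(Y_i\times\{0\}),\qquad E_i=D_i+\operatorname{cone}(V_i\times\{1\}).$$

If $Q_i=\{x\mid B_ix\le h_i\}$, put

$$E_i=\{(x,\tau)\mid B_ix\le\tau h_i,\ \tau\ge0\},\qquad D_i=E_i\cap\{\tau\le0\}.$$

In both cases, $[E_i]-[D_i]$ is the indicator of $\{(\tau x,\tau)\mid x\in Q_i,\ \tau>0\}$. So (4.1) is equivalent to the relation $\sum p_i([E_i]-[D_i])=0$ among $2N$ cones.

In the first case the generators of these cones are given. In the second, Proposition 2.3 lets us replace them by their polars, which are generated by the rows of the defining systems. We then proceed as in Theorem 4.1.

Q.E.D.

For example, Theorem 4.2 decides whether two finitely supported random systems of linear inequalities are satisfied with the same probability at every point. Applied to epigraphs, it decides (1.2) when each $z_i$ is written as a maximum of linear functions. This extends [4, Corollary 4.4].

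It is essential that these assertions are equalities. The next result is a form of the containment problem of Freund and Orlin [9], and we include the short reduction.

**Proposition 4.3:** For four linear programs, the following assertion is coNP-hard to decide:

(4.2) "For every $b$, $\min\{z_1(b),z_2(b)\}\ge\min\{z_3(b),z_4(b)\}$ and $\max\{z_1(b),z_2(b)\}\ge\max\{z_3(b),z_4(b)\}$."

*Proof:* Given a CNF formula, use a coordinate $b_0$ and a coordinate $b_\lambda$ for each literal $\lambda$. All objectives are zero, so $z_i$ is $0$ on a cone $C_i$ and $+\infty$ elsewhere.

Let $C_1$ be the non-negative orthant. Let $C_2$ be the subspace on which $b_\lambda+b_{\neg\lambda}=b_0$ for all $\lambda$, and let $C_4$ be the whole space. Let $C_3$ be generated by the unit vectors $e_\lambda$ and, for each clause $\Gamma$, the vector $e_0+\sum_{\lambda\in\Gamma}e_{\neg\lambda}$. Generators for all four cones are easily listed, and (4.2) says that $C_1\cap C_2\subseteq C_3$.

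The cone $C_1\cap C_2$ is generated by the vectors $e_0+\sum_{\lambda\text{ true}}e_\lambda$, one for each truth assignment. Such a vector lies in $C_3$ exactly when its support contains that of a clause vector, that is, when the assignment falsifies a clause. Hence (4.2) holds exactly when the formula is unsatisfiable.

Q.E.D.

## 5. Inequivalence of Lists of Linear Programs is Complete for NP[log²]

One construction gives all the hardness results of this section. It combines inclusion-exclusion with the familiar simulation of Boolean computation by linear inequalities (compare [5]).

**Lemma 5.1:** Let a Boolean circuit have $\nu=kr$ inputs and $s$ NAND gates, where $k,r,s\ge1$. In time $2^{k+r}(\nu+s)^{O(1)}$ one can construct two lists of $2^{k-1}$ linear programs for which (1.1) is false exactly when the circuit is satisfiable.

All the programs have finite value for every r.h.s. Their data are integers of absolute value at most $\max\{2,r\}$.

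*Proof:* Use variables $y_1,\dots,y_\nu$ for the inputs and $y_{\nu+1},\dots,y_{\nu+s}$ for the gates, in order of evaluation, with the output last. Use further variables $\theta_1,\dots,\theta_s\ge0$. Let $Q$ be the polytope defined by

$$0\le y_j\le1,\qquad y_{\nu+s}\ge1,\qquad 2\theta_1\le1,\qquad 2\theta_{j+1}\le\theta_j\quad(1\le j<s),$$

together with, for each gate $j$ with predecessors $j',j''$,

$$y_j\ge1-y_{j'},\qquad y_j\ge1-y_{j''},\qquad y_j\le2-y_{j'}-y_{j''}. \tag{5.1}$$

If $Q$ is empty, the circuit is unsatisfiable, and we output two identical lists of the required kind. So assume $Q\ne\emptyset$.

Divide the inputs into blocks $B_1,\dots,B_k$ of size $r$. Let $H_h$ be the polyhedron defined by the $2^r$ inequalities

$$\sum_{j\in B_h,\ \alpha_j=0}y_j+\sum_{j\in B_h,\ \alpha_j=1}(1-y_j)\ \ge\ \theta_s,\qquad \alpha\in\{0,1\}^{B_h}. \tag{5.2}$$

We claim that the circuit is satisfiable exactly when some point of $Q$ lies in none of $H_1,\dots,H_k$.

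A satisfying assignment, with its gate values and $\theta_j=2^{-j}$, is such a point. Conversely, such a point violates one inequality (5.2) in each block. Since $\theta_s\le2^{-s}$, we obtain an assignment $\alpha$ with $|y_j-\alpha_j|<2^{-s}$ for every input $j$. Extend $\alpha$ to the gates by evaluating the circuit. By (5.1) and $0\le y_j\le 1$, the error $|y_j-\alpha_j|$ at a gate is at most the sum of the errors at its predecessors. The error at the $i$-th gate is therefore less than $2^{i-s}$. Since $y_{\nu+s}=1$, we get $\alpha_{\nu+s}=1$, proving the claim.

For $S\subseteq\{1,\dots,k\}$, put $Q_S=Q\cap\bigcap_{h\in S}H_h$. These polytopes are non-empty, since $\theta_s$ can be set to zero. We have

$$\sum_S(-1)^{|S|}[Q_S]=[Q]\prod_{h=1}^k\big(1-[H_h]\big). \tag{5.3}$$

By the claim, (5.3) is identically zero exactly when the circuit is unsatisfiable.

Write the system defining $Q_S$ as $vA_S\le c^S$, where $v=(y,\theta)$. By duality,

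$$z_S(b)=\min\{c^Sx\mid A_Sx=b,\ x\ge0\}=\max\{vb\mid v\in Q_S\}$$

is finite for all $b$. Assign these programs to the two lists according to the parity of $|S|$.

The polar of the cone (2.1) for $z_S$ is $\{(\tau v,-\tau)\mid v\in Q_S,\ \tau\ge0\}$. The signed sum of the indicators of these polars is zero at the origin, and it vanishes elsewhere exactly when (5.3) does. By Proposition 2.3, this is equivalent to (1.1).

Q.E.D.

**Theorem 5.2:** The language $L_1$ is complete for $\mathrm{NP}[\log^2]$. This remains true for the special case (1.1), with every value function finite everywhere. The negation of (4.1) is also complete, in either presentation.

*Proof:* Membership was shown in Section 4. Take a language in $\mathrm{NP}[\log^2]$ and an input of length $\ell\geq 2$. In polynomial time we can build a NAND circuit which reads the guessed bits and tells whether the machine accepts. After adding unused inputs, it has $kr$ inputs, with $k=\lceil\log_2\ell\rceil$ and $r=O(\log\ell)$. The construction of Lemma 5.1 then takes polynomial time.

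For (4.1), use the polytopes $Q_S$ for the presentation by inequalities, and the cones (2.1) for the presentation by generators.

Q.E.D.

**Corollary 5.3:**

(i) Under ETH, (1.1) cannot be decided in time $\ell^{o(\log\ell)}$, and neither (1.1) nor its negation is NP-hard.

(ii) Under SETH, for each fixed $k\ge2$ and $\varepsilon>0$, assertion (1.1) with $N=2^k$ cannot be decided in time $O(\ell^{k-\varepsilon})$.

*Proof:* Convert a formula in $\nu$ variables to a circuit, adding unused inputs as needed.

For (i), take a 3-CNF formula and $k=r=\lceil\sqrt\nu\,\rceil$. Lemma 5.1 gives an instance of size $2^{O(\sqrt\nu)}$, which the supposed algorithm would decide in time $2^{o(\nu)}$. NP-hardness of either language, together with Theorem 4.1, would give a quasi-polynomial algorithm for satisfiability.

For (ii), we may assume $\varepsilon<1$. Take $r=\lceil\nu/k\rceil$. The instance is built in time $2^{\nu/k}$ times a polynomial. It would be decided in time $2^{(1-\varepsilon/k)\nu}$ times a polynomial.

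Q.E.D.

## 6. Pairs of Integer Programs Reach the Second Level

In this section, $x$ is required to be integer in the definition of $z_i$. Let $L_2$ be the language of rational lists of integer programs for which (1.1) is true. Its restriction to $q=1$ is in NP [4, Theorem 3.5].

Equivalence of general semilinear sets is known to be $\Pi_2^p$-complete [11]. We show that a single relation among four finitely generated monoids already has this complexity.

**Theorem 6.1:** The language $L_2$ is $\Pi_2^p$-complete. It remains so for $q=2$, with zero objectives and integer matrix entries between $-3$ and $3$.

For the upper bound we need a small counterexample.

**Lemma 6.2:** Let $B_1,\dots,B_N$ be integer matrices with $d$ rows, and put $M_i=\{B_ix\mid x\ge0\text{ integer}\}$. For every $v\in Z^d$ there is a $v'\in Z^d$, of size polynomial in the total size of the matrices, which belongs to exactly the same sets $M_i$.

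*Proof:* Let $J$ be the set of $i$ for which $B_ix^i=v$ has a real solution $x^i\ge0$. Choose such solutions, taking $x^i$ integer whenever $v\in M_i$. For $i\notin J$, Theorem 2.4 gives an integer vector $y^i$ of polynomial size with $y^iB_i\le0$ and $y^iv\ge1$. Write $v=v^+-v^-$ with non-negative integer vectors $v^\pm$.

The vector $\xi=(v^+,v^-,(x^i)_{i\in J})$ lies in the polyhedron

$$\xi\ge0,\qquad B_ix^i=v^+-v^-\ \ (i\in J),\qquad y^i(v^+-v^-)\ge1\ \ (i\notin J).$$

This system has polynomial size. By Theorem 2.4 and Carathéodory's theorem, $\xi=\xi_0+\sum\mu_j\rho_j$, with $\mu_j\ge0$. Here $\xi_0$ lies in the polyhedron, the $\rho_j$ are polynomially many non-negative integer recession vectors, and all their entries, like those of $\xi_0$, are bounded by two to a polynomial power.

Put $\xi'=\xi-\sum\lfloor\mu_j\rfloor\rho_j$. This point lies in the polyhedron and defines an integer vector $v'$ of polynomial size.

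If $i\notin J$, then $y^iv'\ge1$, so neither $v$ nor $v'$ is in $M_i$. Now let $i\in J$. If $v\in M_i$, the block $x^i$ of $\xi'$ is integer, so $v'\in M_i$. Finally, $\xi-\xi'$ is a non-negative integer vector, so $v-v'\in M_i$. Hence $v'\in M_i$ implies $v\in M_i$.

Q.E.D.

*Proof of Theorem 6.1:* Multiply all data by a common denominator. For each program, let $M_i$ consist of the non-negative integer combinations of the generators in (2.1). For integer $b$ and $t$, we have $z_i(b)\le t$ exactly when $(b,t)\in M_i$. Other r.h.s. are infeasible, and all finite values are integers.

Thus (1.1) says that $\sum_{i\le q}[M_i]=\sum_{i>q}[M_i]$. By Lemma 6.2, it suffices to check this at all integer vectors of polynomial size. Each check uses $N$ calls to an NP oracle. Hence $L_2\in\Pi_2^p$.

For hardness, we use the $\Pi_2^p$-complete problem of deciding

$$\forall\alpha_1\dots\forall\alpha_n\ \exists\alpha_{n+1}\dots\exists\alpha_{n'}\ \ \varphi(\alpha), \tag{6.1}$$

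where $\varphi$ is a CNF formula [18], [20].

Take distinct unit vectors $t_j,e_{j0},e_{j1}$ for $j\le n$, $\ d_j$ for $j\le n'$, and $h_\Gamma$ for each clause $\Gamma$. For $a\in\{0,1\}$, let $\sigma_{ja}$ be the sum of the $h_\Gamma$ over the clauses containing the literal made true by $\alpha_j=a$. Let $M$ consist of the non-negative integer combinations of

$$\begin{aligned}
&e_{ja},\qquad t_j+e_{ja},\qquad d_j+e_{ja}+\sigma_{ja} &&(j\le n),\\
&d_j+\sigma_{ja} &&(n<j\le n'),\\
&-h_\Gamma &&(\text{all }\Gamma).
\end{aligned} \tag{6.2}$$

Put

$$\pi_1=0,\qquad \pi_2=\sum_jt_j,\qquad \pi_0=\sum_jt_j-\sum_jd_j-\sum_\Gamma h_\Gamma.$$

We claim that (6.1) is equivalent to

$$(\pi_1+M)\cap(\pi_2+M)\subseteq\pi_0+M. \tag{6.3}$$

For $\alpha\in\{0,1\}^n$, put $b_\alpha=\sum_{j\le n}(t_j+e_{j\alpha_j})$. Each $b_\alpha$ lies in the left side of (6.3). Conversely, a vector in the left side has all $t$-coordinates at least one. Its representation as a member of $M$ must therefore use some $t_j+e_{ja}$ for every $j\le n$. So the left side is the union of the sets $b_\alpha+M$, and (6.3) says that, for every $\alpha$,

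$$b_\alpha-\pi_0=\sum_{j\le n}e_{j\alpha_j}+\sum_jd_j+\sum_\Gamma h_\Gamma\ \in M.$$

A representation of this vector uses exactly one generator containing $d_j$, for each $j$, and so selects a value for every variable. The $e$-coordinates force the value $\alpha_j$ when $j\le n$. The $h$-coordinates can be brought to one by the generators $-h_\Gamma$ exactly when every clause is satisfied. This proves the claim.

Now add one more row. For $S\subseteq\{1,2\}$, form an integer program with zero objective and the following columns:

(a) $(g,0)$, for each $g$ in (6.2);

(b) $(\pi_i,1)$, for $i\in S\cup\{0\}$;

(c) all sums of two or three of the vectors $(\pi_0,1),(\pi_1,1),(\pi_2,1)$, with repetition allowed.

All entries lie between $-3$ and $3$. The first list consists of the programs for $S=\emptyset$ and $S=\{1,2\}$. The second consists of those for $S=\{1\}$ and $S=\{2\}$.

Consider an integer r.h.s. $(b,\beta)$. If $\beta<0$, all four programs are infeasible. If $\beta=0$, each is feasible exactly when $b\in M$. If $\beta\ge2$, then $\beta$ is a sum of twos and threes. So each program is feasible exactly when $b$ is a member of $M$ plus a sum of $\beta$ of the vectors $\pi_0,\pi_1,\pi_2$. In all these cases the four programs agree.

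If $\beta=1$, the program for $S$ is feasible exactly when $b\in\pi_i+M$ for some $i\in S\cup\{0\}$. The lists then have different numbers of feasible programs exactly when $b$ lies in both $\pi_1+M$ and $\pi_2+M$, but not in $\pi_0+M$. Thus (1.1) is equivalent to (6.3).

Q.E.D.

**Corollary 6.3:** For every $n$, there are two inequivalent pairs of integer programs which agree on every r.h.s. that is a linear combination of fewer than $n$ of their columns.

*Proof:* Apply the construction to a false sentence (6.1). The pairs can differ only at vectors $(b,1)$ with $b\in b_\alpha+M$ for some $\alpha$. Such a vector has at least $n$ positive $e$-coordinates, while each column has at most one non-zero $e$-coordinate.

Q.E.D.

Two restrictions on our results should be noted. Theorem 4.2 requires all the polyhedra to be presented in the same way. It therefore does not settle the conjecture following [4, Theorem 4.5], which compares a matrix with a list of linear functions. Also, the induction in Lemma 3.3 uses the finiteness of $G$. We do not know whether Corollary 3.5 holds for arbitrary compact convex sets, with extreme points in place of vertices.
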